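# PAC Learning and Mean-Square Stability

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guarantees for cross-validation usually assume that the learning algorithm is stable. For a classifier, the relevant parameter is the probability $\beta$ that replacing one of the $m$ training examples changes the prediction at a random test point. We ask how small $\beta$ can be for an algorithm that learns. We consider binary labels, take the worst case over distributions, and allow a random seed that is held fixed when the example is replaced.

In the noise-free setting, every class of VC dimension $d$ has a learner with the optimal expected error $O(d/m)$ and with $\beta=O(d^{3/2}\sqrt{\log(m/d)}/m^2)$. For halfspaces we remove the logarithm and prove a matching lower bound. Once $m/d$ exceeds a constant, the best stability among halfspace learners with error $O(d/m)$ is $\Theta(d^{3/2}/m^2)$, and settling for a small constant error saves at most a logarithmic factor. In the noisy setting, with small excess error $\varepsilon$ and $m=\Omega(d/\varepsilon^2)$, stability $O(\sqrt d/(\varepsilon m))$ is attainable for every class. We show that this is optimal for halfspaces up to a logarithmic factor.

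**Keywords:** stability, PAC learning, cross-validation, bagging.

## 1 Introduction

Cross-validation reuses every example for both training and testing, so its estimates are correlated. Kale, Kumar, and Vassilvitskii [17] controlled these correlations through the *mean-square stability* $\beta$ of the learning algorithm. In the sharpened form of [19], the variance of $k$-fold cross-validation exceeds that of $k$ independent holdout estimates by at most $\beta$. For a classifier under the zero-one loss, $\beta$ is the probability that replacing one training example changes one prediction. This quantity, also called hypothesis stability, goes back to Rogers, Devroye, and Wagner [12, 24].

Such results leave open which learning problems have stable solutions. The usual examples are regularized methods with continuous losses, and nearest-neighbor rules, which carry no distribution-free learning rate. For noise-free empirical risk minimization (ERM), an exponentially small $\beta$ is quoted in [17], but no such rate can hold uniformly over distributions (Lemma 5 below).

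Consider a class of VC dimension $d$ without noise. The optimal error rate is of order $d/m$, which trivially gives $\beta=O(d/m)$. Since it is $\sqrt\beta$ that enters the deviation of cross-validation, a useful bound must be below $(d/m)^2$. Even for support vector machines the natural estimate stops at this threshold: a $d/m$ fraction of the examples are support vectors, and removing one affects about a $d/m$ fraction of the predictions.

We show that, up to logarithms, *every VC class can be learned with stability a factor $\sqrt d$ below this threshold, and for halfspaces no larger factor is possible.*

### 1.1 Stability and learnability

Kearns and Ron [18] found hypothesis stability too restrictive for general VC classes, and proved sanity-check bounds under a weaker condition. Nachum, Urbanke, and Weinberger [22] proved lower bounds on the accuracy of cross-validation for ERM. Here the algorithm is not given: we optimize over it.

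Shalev-Shwartz et al. [26] showed that learnable problems have learners with uniform stability [3] tending to zero. Dagan and Feldman [11] showed that uniform stability $\gamma$ and excess error $\varepsilon$ need $\tilde\Theta(d/(\varepsilon\gamma)+d/\varepsilon^2)$ examples. Soloff, Barber, and Willett [27] proved that bagging stabilizes the real-valued output of any bounded algorithm. Chakraborty, Luo, and Barber [8] studied trade-offs between accuracy and worst-case or average-case stability in statistical estimation. Stable compression schemes [4] formalize the support vector count, and da Cunha, Larsen, and Ritzert [10] obtained randomized ones from boosting.

We know of no earlier stability bound of order $m^{-2}$, even up to logarithms, for arbitrary VC classes. Nor do we know of an earlier appearance of the exponent $3/2$ in this problem.

### 1.2 Contributions

Call an algorithm *hard* if it outputs ordinary classifiers, and *soft* if it may output probabilistic ones, which are charged their expected loss. The table gives the optimal mean-square stability for halfspaces among learners with the optimal error rate. Here $K$ is a sufficiently large constant, $d\ge3$, and $m/d$ exceeds a constant depending on $K$.

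| Setting | Hard | Soft |
|---|---|---|
| Noise-free, error $Kd/m$ | $\Theta(d^{3/2}/m^2)$ | $\Theta(d/m^2)$ |
| Noisy, excess error $K\sqrt{d/m}$ | $\Theta(1/\sqrt m)$ | $\Theta(1/m)$ |

The upper bounds hold for every VC class, with an extra factor $\sqrt{\log(m/d)}$ in the first entry. That entry is our main result (Theorems 2 and 6). The noisy upper bounds follow from the argument of [27], and our contribution in that row is the lower bounds.

The upper bound rests on viewing a learner, run on a random half of a sample, as a decision tree that asks which examples are present. Boosting makes this tree shallow. An inequality of O'Donnell and Servedio [23] then shows that, after bagging, the total influence of the examples on a prediction is only the square root of the depth.

The lower bound adapts the fingerprinting method of differential privacy [5, 6]. That method needs a smooth, and hence noisy, model for the labels. We show that a noise-free learner must remain stable under any noise that leaves the sample separable.

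Section 6 draws the consequences for cross-validation.

## 2 Preliminaries

Examples are pairs $z=(x,y)\in\mathcal X\times\{\pm1\}$, and $\operatorname{sign}(0)=1$. Samples are indexed, so repeated examples count separately. We write $S\setminus j$ for $S$ without its $j$th example. The letters $c,C$ denote positive absolute constants that may change from line to line. We make the usual measurability assumptions.

**Error and stability.** A *hypothesis* is a function $f:\mathcal X\to[-1,1]$, which predicts $1$ with probability $(1+f(x))/2$. Its loss is $\ell_f(z)=(1-yf(x))/2$, and its error under a distribution $\mathcal D$ is $\bar\ell_f=\mathbb E_z\ell_f(z)$. A hard algorithm outputs only $\{\pm1\}$-valued hypotheses. These need not belong to the class being learned.

**Definition 1 (Mean-square stability [17]).** *An algorithm $\mathcal A$ is $\beta$-mean-square stable under $\mathcal D$ at sample size $m$ if*
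$$\mathbb E\big[(\ell_{\mathcal A(S)}(z)-\ell_{\mathcal A(S')}(z))^2\big]\le\beta .$$
*Here $S\sim\mathcal D^m$, the sample $S'$ has a uniformly chosen example of $S$ replaced by a fresh one, and $z$ is another fresh example. Both runs use the same random seed.*

**Lemma 1.**

1. *Given $S\mapsto f_S$, draw a seed $\tau$ uniformly from $[-1,1]$ and output $\operatorname{sign}(f_S-\tau)$. This hard algorithm, the* rounding *of $f$, has the same expected error as $f$. Its mean-square stability is $\mathbb E|\ell_{f_S}(z)-\ell_{f_{S'}}(z)|$.*
2. *Given a $\beta$-mean-square stable $\mathcal A$, let $f_S$ be its output averaged over the seed and the order of $S$. Then $f$ has the same expected error, and $\mathbb E|\ell_{f_S}(z)-\ell_{f_{S'}}(z)|^\kappa\le\beta$ for $\kappa=2$. If $\mathcal A$ is hard, this also holds for $\kappa=1$.*

*Proof.* The seed $\tau$ separates two values $a,b\in[-1,1]$ with probability $|a-b|/2$, and $\mathbb E\operatorname{sign}(a-\tau)=a$. The second part follows from Jensen's inequality, since the loss is affine in $f$ and the loss differences of a hard algorithm lie in $\{0,\pm1\}$. □

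**Learning.** Let $\mathcal H$ be a class of $\{\pm1\}$-valued functions with VC dimension $d\ge1$. A sample or distribution is *realizable* if some $h\in\mathcal H$ has zero error on it. The noise-free setting ranges over realizable distributions. The noisy setting ranges over all distributions and measures the *excess error* $\mathbb E\bar\ell_{\mathcal A(S)}-\inf_{h\in\mathcal H}\bar\ell_h$. We use the standard fact that ERM on $N$ examples has excess error at most $C\sqrt{d/(N+1)}$ [28, Chapter 8].

We write $\mathcal H_d$ for the halfspaces $x\mapsto\operatorname{sign}\langle w,\bar x\rangle$ on $\mathbb R^{d-1}$, where $\bar x=(x,1)$ and $w\in\mathbb R^d$. This class has VC dimension $d$.

## 3 Certificates

A *base rule* $\mathcal G$ is a randomized map from finite realizable samples to the convex hull of $\mathcal H$, whose output distribution does not depend on the order of the sample. A *random half* of $U$ contains each example of $U$ independently with probability $1/2$.

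**Definition 2 (Certificates).** *A base rule has* certificates of size $s$ *if the following holds for every realizable $U$. For a random half $T$ of $U$, there is a random set $Q\subseteq U$, jointly distributed with $T$ and $\mathcal G(T)$, such that*

1. *$\mathbb E|T\cap Q|\le s$;*
2. *conditioned on $(Q,\,T\cap Q,\,\mathcal G(T))$, the set $T\setminus Q$ is a random half of $U\setminus Q$.*

The set $Q$ is used only in the analysis. It may contain examples that the rule never saw, because their absence affected the output.

The second inequality below is that of O'Donnell and Servedio [23] for subcube partitions. We prove it in the form that we need.

**Lemma 2.** *Let $\mathcal G$ have certificates of size $s$, let $T$ be a random half of a realizable $U$, and let $e\in[0,1]$ be a function of $\mathcal G(T)$. Put $\Delta_j=\mathbb E[e\mid j\notin T]-\mathbb E[e]$. Then*
$$\sum_j\Delta_j^2\le\frac14,\qquad \sum_j|\Delta_j|\le\sqrt{s/2}.$$

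*Proof.* Let $\sigma_j=1$ if $j\notin T$ and $\sigma_j=-1$ otherwise. Then $\Delta_j=\mathbb E[(e-\frac12)\sigma_j]$. The $\sigma_j$ are orthonormal, so Bessel's inequality gives the first bound.

Let $\mathcal F$ be the information $(Q,T\cap Q,\mathcal G(T))$. Given $\mathcal F$, the signs outside $Q$ are independent and uniform. Hence
$$0=\mathbb E\sum_j\sigma_j=\mathbb E\sum_{j\in Q}\sigma_j=\mathbb E|Q|-2\,\mathbb E|T\cap Q|,$$
and $\mathbb E|Q|\le2s$.

Now put $Z=\sum_j\operatorname{sign}(\Delta_j)\sigma_j$, and let $Z_Q$ be the part of this sum over $Q$. Given $\mathcal F$, the variable $Z$ has mean $Z_Q$ and variance $|U|-|Q|$. Since $\mathbb EZ^2=|U|$, we get $\mathbb EZ_Q^2=\mathbb E|Q|$. Therefore
$$\sum_j|\Delta_j|=\mathbb E[(e-\tfrac12)Z]=\mathbb E[(e-\tfrac12)Z_Q]\le\tfrac12\sqrt{2s}.\qquad\square$$

We also need the base rule to classify most of its input with a margin.

**Definition 3 (Fitting).** *A base rule is* $m$-fitting *if, for every realizable $T$ with $|T|\le m+1$, the expected number of $(x,y)\in T$ with $y\,\mathcal G(T)(x)<1/2$ is at most $d$.*

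The next rule is the familiar reweighting scheme of boosting and of Clarkson's algorithm [9, 10, 13].

**Lemma 3.** *For $m\ge2d$, every class of VC dimension $d$ has an $m$-fitting base rule with certificates of size $O(d\log(m/d))$.*

*Proof.* Fix an ERM rule. Choose $r=O(d)$ so that, on $r$ independent examples from any realizable distribution, its expected error is at most $1/16$. Let $R=\lceil9\ln((m+1)/d)\rceil$, which does not depend on $T$.

If $T$ is empty, output a fixed $h_0\in\mathcal H$. Otherwise run $R$ rounds. In round $t$, give an example weight $2^a$, where $a$ is the number of $h_1,\dots,h_{t-1}$ that misclassify it. Draw $r$ examples independently from $T$ in proportion to their weights, and let $h_t$ be the ERM of these draws. Output $\frac1R\sum_th_t$.

Each round multiplies the total weight of $T$ by one plus the weighted error of $h_t$. The expected final weight is thus at most $(m+1)(17/16)^R$. An example with margin below $1/2$ has final weight above $2^{R/4}$. Since $(17/16)2^{-1/4}\le e^{-1/9}$, the expected number of such examples is at most $(m+1)e^{-R/9}\le d$.

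For the certificate, simulate the rule knowing $U$ but not $T$. The weights are defined on all of $U$. To make one draw, repeatedly pick an example of $U$ in proportion to its weight and ask whether it lies in $T$, until the answer is yes. If all of $U$ has received the answer no, stop and output $h_0$. The simulation terminates almost surely, and for every $T$ its output has the distribution of $\mathcal G(T)$.

Let $Q$ be the set of examples asked about. Every member of $T\cap Q$ was an accepted draw, so $|T\cap Q|\le rR$. Once its internal randomness is fixed, the simulation is a decision tree. The leaf reached determines $(Q,T\cap Q,\mathcal G(T))$, and given the leaf the unasked membership bits are independent and uniform. □

For halfspaces we avoid the logarithm with a perturbed support vector machine, in the spirit of the sampling lemma for linear programs [14].

**Lemma 4.** *The class $\mathcal H_d$ has a base rule with certificates of size $d$ that is $m$-fitting for every $m$.*

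*Proof.* Give each example an independent $b_j$, uniform on $[1,2]$. Let $w(T)$ be the vector of least norm satisfying $y_j\langle w,\bar x_j\rangle\ge b_j$ for all $j\in T$, and output its halfspace. A finite realizable sample is strictly separable, so $w(T)$ exists. It is unique and makes no mistake on $T$.

Draw the $b_j$ for all of $U$ and put
$$Q=\{j\in U:\ y_j\langle w(T),\bar x_j\rangle\le b_j\}.$$
Then $T\cap Q$ is the set of tight constraints of $T$. Any $d+1$ simultaneous equalities would impose a nontrivial linear relation on the $b_j$. So $|T\cap Q|\le d$ almost surely.

Suppose that $T'\cap Q=T\cap Q$. Then $w(T)$ is feasible for $T'$. By convexity it is already optimal for its tight constraints, all of which belong to $T'$. Hence $w(T')=w(T)$. For fixed $b$, each level set of $(w(T),Q,T\cap Q)$ therefore leaves the membership bits outside $Q$ free. □

## 4 Stability via bagging

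We use one standard tool. It combines the contraction and convex hull lemmas [25, Chapter 26] with the chaining bound for VC classes [28, Chapter 8].

**Theorem 1.** *Let $\mathcal H$ have VC dimension $d\ge1$, let $\phi_1,\dots,\phi_N$ be $L$-Lipschitz, and let $\sigma_i$ be independent uniform signs. For any points $x_1,\dots,x_N$,*
$$\mathbb E\sup_{g\in\operatorname{conv}\mathcal H}\sum_{i=1}^N\sigma_i\phi_i(g(x_i))\le CL\sqrt{dN}.$$

Our learner bags a base rule and amplifies the vote. For a realizable sample $S$ and a random half $T$ of $S$, define
$$v_S(x)=\mathbb E\big[\operatorname{sign}\mathcal G(T)(x)\big],\qquad f_S(x)=\max\{-1,\min\{1,3v_S(x)\}\}.$$

**Theorem 2.** *Let $m\ge2d$, and let $\mathcal G$ be $m$-fitting with certificates of size $s$. For every realizable $\mathcal D$, every $1\le N\le m$, and $S\sim\mathcal D^N$,*
$$\mathbb E\bar\ell_{f_S}\le\frac{Cd}{N},\qquad
\mathbb E\big|\ell_{f_S}(z)-\ell_{f_{S\setminus j}}(z)\big|\le\frac{Cd\sqrt s}{N^2},\qquad
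\mathbb E\big(\ell_{f_S}(z)-\ell_{f_{S\setminus j}}(z)\big)^2\le\frac{Cd}{N^2}. \tag{1}$$
*Consequently, in the noise-free setting every class of VC dimension $d$ has a hard learner with expected error $O(d/m)$ and mean-square stability*
$$O\!\left(\frac{d^{3/2}\sqrt{\log(m/d)}}{m^2}\right).$$
*For $\mathcal H_d$ the bound is $O(d^{3/2}/m^2)$. Every such class also has a soft learner with expected error $O(d/m)$ and mean-square stability $O(d/m^2)$.*

*Proof.* Fix any realizable sample $U$ of size $N+1$. Let $T$ be a random half of $U$, let $g=\mathcal G(T)$, and define
$$p_i=\Pr[\operatorname{sign}g(x_i)\ne y_i\mid i\notin T],\qquad
p_{ij}=\Pr[\operatorname{sign}g(x_i)\ne y_i\mid i,j\notin T].$$
With $\psi(p)=\max\{0,\min\{1,3p-1\}\}$, the definition of $f$ gives
$$\ell_{f_{U\setminus i}}(z_i)=\psi(p_i),\qquad \ell_{f_{U\setminus\{i,j\}}}(z_i)=\psi(p_{ij}).$$

We first show that the set $I=\{i:p_i>1/6\}$ is small. The idea of applying uniform convergence only to the frequently misclassified points comes from analyses of majority votes [1, 16]. See [20, 21] for related analyses of bagging.

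Let $\phi(a)=\max\{0,\min\{1,1-2a\}\}$. As before, let $\sigma_i=1$ if $i\notin T$ and $\sigma_i=-1$ otherwise. A misclassified example has $\phi(y_ig(x_i))=1$, and an example with margin at least $1/2$ has $\phi(y_ig(x_i))=0$. So the examples of $I\setminus T$ contribute at least $|I|/12$ to the expectation below. By the fitting property, those of $I\cap T$ contribute at least $-d$. The set $I$ does not depend on $T$, so Theorem 1 applies and gives
$$\frac{|I|}{12}-d\ \le\ \mathbb E\sum_{i\in I}\sigma_i\phi(y_ig(x_i))\ \le\ C\sqrt{d|I|}.$$
It follows that $|I|\le Cd$.

If $i\notin I$, then $p_{ij}\le2p_i\le1/3$ for every $j$, so $\psi(p_i)=\psi(p_{ij})=0$. If $i\in I$, apply Lemma 2 to $U\setminus i$, with $e$ the indicator of a mistake on $z_i$. There $\Delta_j=p_{ij}-p_i$. Since $\psi$ is 3-Lipschitz,
$$\sum_i\psi(p_i)\le Cd,\qquad
\sum_{i\ne j}|\psi(p_i)-\psi(p_{ij})|\le Cd\sqrt s,\qquad
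\sum_{i\ne j}(\psi(p_i)-\psi(p_{ij}))^2\le Cd .$$

Now let $U\sim\mathcal D^{N+1}$. Within each sum, all terms have the same expectation. Dividing by $N+1$ or by $N(N+1)$ gives (1).

If $S'$ replaces the $j$th example of $S$, then $S\setminus j=S'\setminus j$. The last two bounds in (1) therefore hold for replacement, with extra factors $2$ and $4$. Take $f$ as the soft learner and its rounding as the hard learner, with the base rules of Lemmas 3 and 4. □

**Remark 1.** The vote $v_S$ can be estimated from $B=m^2$ independent bags. Where the mistake probability is at most $1/6$, Hoeffding's inequality shows that this changes the loss by at most $e^{-B/18}$ in expectation. The remaining test points have probability $O(d/m)$, and there the expected change is $O(1/\sqrt B)$. The total effect is $O(d/m^2)$, so polynomially many ERM calls suffice.

In the noisy setting, plain bagging is enough. The argument is essentially that of [27].

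**Theorem 3.** *If $C\sqrt{d/m}\le\varepsilon\le1$, then every class of VC dimension $d$ has a soft learner with excess error at most $\varepsilon$ and mean-square stability $O(d/(\varepsilon m)^2)$ under all distributions. Its rounding has stability $O(\sqrt d/(\varepsilon m))$.*

*Proof.* Let $T$ contain each example of $S$ independently with probability $p\le1/2$, and put $f_S=\mathbb E_T[\mathrm{ERM}(T)]$. Since $\mathbb E[1/(|T|+1)]\le1/(pm)$, the excess error is at most $C\sqrt{d/(pm)}$. This is at most $\varepsilon$ for some $p=O(d/(\varepsilon^2m))$.

Fix $S$ and $z$, and let $e$ be the loss of $\mathrm{ERM}(T)$ on $z$. Then
$$\ell_{f_S}(z)-\ell_{f_{S\setminus j}}(z)=\frac{\mathbf{cov}(e,\mathbf 1_{j\in T})}{1-p}.$$
By Bessel's inequality, the squares of these differences sum to at most $p/(4(1-p))\le p/2$. Hence $f$ is $(2p/m)$-mean-square stable. By Lemma 1 and Cauchy–Schwarz, its rounding is $\sqrt{2p/m}$-mean-square stable. □

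## 5 Lower bounds

Throughout this section, $f$ is the averaged, symmetric learner of Lemma 1(2). We begin by showing that the exponent of $m$ in Theorem 2 is optimal for hard learners of every class with $d\ge2$.

**Lemma 5.** *Let $\mathcal H$ have VC dimension $d\ge2$, let $m\ge d$, and let $0<\varepsilon\le1/16$. Suppose that, under every realizable distribution, $\mathcal A$ has expected error at most $\varepsilon$ and is $\beta$-mean-square stable. Then $\varepsilon>(d-1)/(16m)$ and*
$$\beta\ge\Big(8m\ln\frac{16\varepsilon m}{d-1}\Big)^{-2}.$$
*If $\mathcal A$ is hard, then $\beta\ge(d-1)/(16m^2)$.*

*Proof.* Label $d$ shattered points uniformly at random. Call one of them heavy and the others light. Let $\mathcal D_q$ give mass $1-q$ to the heavy point and spread mass $q$ evenly over the light ones. Let $a(q)$ be the expected loss on a uniform light point after training on $\mathcal D_q^m$.

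For $q\le q_0=(d-1)/(2m)$, the test point is unseen with probability at least $1/2$, so $a(q)\ge1/4$. For $q_1=8\varepsilon\le1/2$ we have $a(q_1)\le1/8$. Hence $q_1>q_0$.

The derivative $a'(q)$ is $m$ times the expected change in the loss on a light test point when one training example is switched from heavy to light. In the experiment of Definition 1, the test point is light and the two exchanged examples have different types with probability $2q^2(1-q)$. This is at least $q^2$ for $q\le1/2$. Thus $|a'(q)|\le m\sqrt\beta/q$, and $|a'(q)|\le m\beta/q^2$ if $\mathcal A$ is hard. Integrating over $[q_0,q_1]$ gives $1/8\le m\sqrt\beta\ln(q_1/q_0)$ and $1/8\le m\beta/q_0$, respectively. □

**Remark 2.** For the class of all functions on $d$ points, memorizing the sample has error $O(d/m)$. Its stability is at most $2\sum_xq_x^2(1-q_x)^{m-1}=O(d/m^2)$, where $q_x$ is the mass of $x$. So the extra factor $\sqrt d$ cannot come from a shattered set alone.

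To obtain that factor, we use a model in which each example carries a little information about every test point. Let $d\ge3$ and $D=\lfloor(d-1)/2\rfloor$, so that $D\ge d/4$. Fix $q\in(0,1]$ and a positive link $\pi(y\mid t)$ that is smooth in $t$ with bounded derivative. Draw $\theta\sim N(0,I_D)$.

An example from $\mathcal D_\theta$ is $(0,1)$ with probability $1-q$. Otherwise it is *active*. Its point is then $x=(u,\xi)$, padded with a zero if necessary, where $u$ is uniform on the unit sphere of $\mathbb R^D$ and $\xi\sim N(0,I_D)$ is independent of $u$. Its label is drawn from $\pi(\cdot\mid t)$ with $t=\langle\theta,u\rangle$.

Let $U=(z_1,\dots,z_m)\sim\mathcal D_\theta^m$, and let $U'$ replace $z_1$ by a fresh example $z'$. Let $z=(x,y)$ be a fresh example *conditioned to be active*, with associated values $u$ and $t$. Put
$$K_j=\langle u,u_j\rangle\,(\partial_t\log\pi)(y_j\mid t_j)$$
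if $z_j$ is active, and $K_j=0$ otherwise.

**Lemma 6.** *For every symmetric map $U\mapsto F_U$ into hypotheses and every $b\in(0,\infty]$,*
$$\mathbb E[tF_U(x)]\le m\,\mathbb E\big[(F_U(x)-F_{U'}(x))K_1\mathbf 1_{|K_1|\le b}\big]+\sqrt{m\,\mathbb E\big[K_1^2\mathbf 1_{|K_1|>b}\big]}.$$

*Proof.* The point $x$ is independent of $\theta$. For fixed $x$, the function $\theta\mapsto\mathbb E[F_U(x)\mid\theta]$ is smooth with bounded gradient, since only the label probabilities depend on $\theta$. Its derivative in direction $u$ is $\mathbb E[F_U(x)\sum_jK_j\mid\theta]$. Gaussian integration by parts gives
$$\mathbb E[tF_U(x)]=\mathbb E\Big[F_U(x)\sum_jK_j\Big].$$

Given $(\theta,x)$, the $K_j$ are i.i.d. with mean zero. Write $A_j=K_j\mathbf 1_{|K_j|\le b}$, let $\alpha=\mathbb E[A_j\mid\theta,x]$, and split
$$K_j=(A_j-\alpha)+(K_j-A_j+\alpha).$$
The sample $U'$ is conditionally independent of $A_1$ and distributed as $U$. By symmetry, the first parts therefore contribute $m\,\mathbb E[(F_U(x)-F_{U'}(x))A_1]$. The second parts are the conditionally centered versions of $K_j\mathbf 1_{|K_j|>b}$. Since $|F_U|\le1$, Cauchy–Schwarz bounds their contribution by the last term. □

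For an active $z_1$, write $V=\langle u,u_1\rangle$. Given $u$ and $u_1$, the variable $t_1$ is standard normal, so $(t_1,y_1)$ is independent of $V$. The usual estimates on the sphere are $\mathbb EV^2=1/D$, $\mathbb EV^4\le3/D^2$, and $\Pr[|V|>a/\sqrt D]\le2e^{-a^2/2}$. By Cauchy–Schwarz,
$$\mathbb E\big[V^2\mathbf 1_{|V|>a/\sqrt D}\big]\le3e^{-a^2/4}/D. \tag{2}$$

### 5.1 The noisy setting

**Theorem 4.** *Let $d\ge3$ and $0<\varepsilon\le1/512$. Suppose that, under every distribution, $\mathcal A$ has excess error at most $\varepsilon$ for $\mathcal H_d$ and is $\beta$-mean-square stable. Then $\beta\ge cd/(\varepsilon m)^2$. If $\mathcal A$ is hard, then*
$$\beta\ge\frac{c}{\varepsilon m}\max\left\{1,\sqrt{\frac d{\ln(2+\varepsilon^2m/d)}}\right\}.$$

*Proof.* Take $q=1$, $\gamma=256\varepsilon\le1/2$, and $\pi(y\mid t)=(1+\gamma y\tanh t)/2$. Then $|K_1|\le2\gamma|V|$, and the Bayes classifier $\operatorname{sign}t$ is a halfspace.

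Let $M=|f_U(x)-\operatorname{sign}t|\le2$. The excess error averaged over $\theta$ is $\frac\gamma2\mathbb E[M\tanh|t|]$, so $\mathbb E[M\tanh|t|]\le1/128$. Using $|t|\le(1+|t|)\tanh|t|$ and Cauchy–Schwarz,
$$\mathbb E[|t|M]\le2\sqrt{2/128}=\tfrac14 .$$
Hence $\mathbb E[tf_U(x)]\ge\sqrt{2/\pi}-\frac14>\frac12$.

Apply Lemma 6 with $F=f$, recalling that a difference of hypotheses is twice the difference of their losses in absolute value. With $b=\infty$, Cauchy–Schwarz gives $\frac12\le4m\gamma\sqrt{\beta/D}$. This is the first claim.

For hard $\mathcal A$, the first term of Lemma 6 is at most $2mb\beta$. With $b=2\gamma$ the second term vanishes. With $b=2\gamma a/\sqrt D$, inequality (2) bounds it by $(12m\gamma^2e^{-a^2/4}/D)^{1/2}$, which is at most $1/4$ for $a^2=C\ln(2+\varepsilon^2m/d)$. In both cases $\beta\ge1/(8mb)$. □

### 5.2 The noise-free setting

The distributions $\mathcal D_\theta$ are not realizable, so a noise-free learner promises nothing about them. We transfer its guarantees to every realizable *sample* by resampling. For $|U|=m$, let $F_U$ be the average of $f_S$ over samples $S$ of $m$ draws with replacement from $U$.

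**Lemma 7.** *Let $\kappa\in\{1,2\}$. Suppose that, under every realizable distribution, $f$ has expected error at most $\varepsilon$ and $\mathbb E|\ell_{f_S}(z)-\ell_{f_{S'}}(z)|^\kappa\le\beta$. Let $(U,z',z)$ be a uniformly random ordering of a realizable sample $W$ of size $m+2$, and let $U'$ replace $z_1$ by $z'$. Then*
$$\mathbb E\,\ell_{F_U}(z)\le40\varepsilon,\qquad\mathbb E|\ell_{F_U}(z)-\ell_{F_{U'}}(z)|^\kappa\le40\beta .$$

*Proof.* The uniform distribution $P$ on $W$ is realizable. A sequence of at most $m$ independent draws, each uniform on $U$ or on $U'$, has density at most $(1+2/m)^m\le e^2$ relative to draws from $P$. Since $z$ has law $P$, the first bound follows.

For the second, change the source of the $m$ draws from $U$ to $U'$, one draw at a time. This gives
$$F_U-F_{U'}=\frac1m\sum_{l=1}^m\mathbb E\big[f_{R_l\cup\{z_1\}}-f_{R_l\cup\{z'\}}\big],$$
where $R_l$ consists of $l-1$ draws from $U'$ and $m-l$ draws from $U$. Apply Jensen's inequality, and then replace the law of $R_l$ by $P^{m-1}$ at the cost of a factor $e^2$. The triple $(z_1,z',z)$ has density at most $(m+2)^2/(m(m+1))\le9/2$ relative to $P^3$. Finally, $9e^2/2<40$. □

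Next we find a noise level at which samples remain separable. The corresponding threshold for logistic regression was found by Candès and Sur [7], also through conic geometry. We use Gordon's theorem in the following standard form, which includes Gaussian concentration.

**Theorem 5 (Gordon [15]).** *Let $\mathcal K$ be a nonempty closed set of unit vectors in $\mathbb R^J$. Put $\omega=\mathbb E\max_{\lambda\in\mathcal K}\langle\lambda,g\rangle$, where $g$ is standard Gaussian. If $\omega\le\sqrt{D/2}$, then the kernel of a standard Gaussian $D\times J$ matrix meets $\mathcal K$ with probability at most $\exp(-(\sqrt{D/2}-\omega)^2/2)$.*

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use the link $\pi(y\mid t)=\Phi(yt/w)$, and call $\mu=yt/w$ the *margin* of an active example. Whenever $t$ has density at most $1$,
$$\mu\text{ has density at most }2w\,\Phi(\mu). \tag{3}$$

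**Lemma 8.** *There is an absolute constant $c_1\in(0,1/3]$ with the following property. Let $\nu=qm\ge D\ge3$ and $w=c_1D/\nu$. Draw $\theta$ and then $m+2$ examples from $\mathcal D_\theta$, with up to two specified examples conditioned to be active. The sample is realizable by $\mathcal H_d$ except with probability $\delta=3e^{-D/50}$.*

*Proof.* Define $\chi(\mu)=\mathbb E(g-\mu)_+^2$ for a standard normal $g$. Then $\chi(\mu)\le1+\mu^2$ for all $\mu$, and $\chi(\mu)\le e^{-\mu^2/2}$ for $\mu\ge0$. So the constant
$$I_0=\int\big(e^{\chi(\mu)/4}-1\big)\Phi(\mu)\,d\mu$$
is finite. Set $c_1=\min\{1/3,\,1/(192I_0)\}$.

Except with probability $e^{-D/4}$, we have $\|\theta\|\ge\sqrt D/2$. Fix such a $\theta$. A coordinate of $u$ has density at most $\sqrt{D/(2\pi)}$, so $t$ has density at most $1$. Let $X=\sum_j\chi(\mu_j)$, summed over the active examples. By (3) and independence,
$$\mathbb Ee^{X/4}\le\exp\big(2wI_0(\nu+4)\big)\le\exp(6I_0c_1D)\le e^{D/32}.$$
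Thus $X\le D/4$ except with probability $e^{-D/32}$. Condition on everything but the vectors $\xi_j$, and assume that $X\le D/4$.

It suffices to find $v$ with $\mu_j+y_j\langle v,\xi_j\rangle>0$ for all active $j$. The halfspace through the origin with normal $(\theta/w,v)$ then fits the whole sample, including the examples $(0,1)$.

If there is no such $v$, separate the affine space $\{(\mu_j+y_j\langle v,\xi_j\rangle)_j:v\in\mathbb R^D\}$ from the open positive orthant. This produces a vector in
$$\mathcal K=\{\lambda\ge0:\ \|\lambda\|=1,\ \langle\lambda,\mu\rangle\le0\}$$
with $\sum_j\lambda_jy_j\xi_j=0$. For $\lambda\in\mathcal K$ we have $\langle\lambda,g\rangle\le\langle\lambda,g-\mu\rangle\le\|(g-\mu)_+\|$, so $\omega\le\sqrt X\le\sqrt D/2$. The columns $y_j\xi_j$ form a standard Gaussian matrix. By Theorem 5, such a vector exists with probability at most $e^{-D/50}$. □

**Theorem 6.** *Let $m\ge d\ge3$ and $0<\varepsilon\le1/5120$. Suppose that, under every distribution realizable by $\mathcal H_d$, the algorithm $\mathcal A$ has expected error at most $\varepsilon$ and is $\beta$-mean-square stable.*

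1. *If $\mathcal A$ is hard, then*
$$\beta\ge\frac{c\,d^{3/2}}{m^2\ln(2+\varepsilon m/d)}.$$
2. *If $\varepsilon\le Kd/m$, then $\beta\ge c_Kd/m^2$ even if $\mathcal A$ is soft, where $c_K>0$ depends only on $K$.*

*Proof.* Let $\Lambda=\ln(2+\varepsilon m/d)$, and let $C_1$ be a large absolute constant, to be chosen last. If $D\le C_1\Lambda$, both claims follow from Lemma 5. Indeed, $\sqrt d/\Lambda$ is then bounded by a constant, and under the hypothesis of the second claim $d$ is bounded in terms of $K$. So assume $D>C_1\Lambda$.

Take $q=5120\varepsilon$ and $\nu=qm$. Lemma 5 gives $\nu\ge D$, and by definition $\nu/D\le Ce^\Lambda$. Take $w$ and $\delta$ from Lemma 8. We apply Lemma 6 to the resampled learner $F$.

Let $G$ be the event that $(U,z',z)$ is realizable. Before $z$ is conditioned to be active, these examples are exchangeable, and $G$ does not depend on their order. The conditioning costs a factor of at most $1/q$. Lemmas 7 and 8 therefore give
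$$\mathbb E\,\ell_{F_U}(z)\le\frac{40\varepsilon}q+\delta\le\frac1{64},\qquad
\mathbb E\big[|F_U(x)-F_{U'}(x)|^\kappa\mathbf 1_G\big]\le\frac{160\beta}q. \tag{4}$$
The second bound holds for $\kappa=2$, and also for $\kappa=1$ if $\mathcal A$ is hard.

*The left side of Lemma 6.* We may write $y=\operatorname{sign}(t+wg)$ with $g$ an independent standard normal. As $w\le1/3$,
$$\mathbb E[ty]=\sqrt{\frac{2}{\pi(1+w^2)}}\ge\frac34 .$$
By (4), $\mathbb E(y-F_U(x))^2\le4\,\mathbb E\ell_{F_U}(z)\le1/16$. Cauchy–Schwarz now gives $\mathbb E[tF_U(x)]\ge1/2$.

*The tail term.* For an active $z_1$,
$$|K_1|=|V|\,\frac{\varphi(\mu_1)}{w\,\Phi(\mu_1)},\qquad\text{where }\ \frac{\varphi(\mu)}{\Phi(\mu)}\le1+\max\{0,-\mu\}.$$
By (3), the factor multiplying $|V|$ has second moment at most $3/w$. The event $\mu_1<-a$ contributes at most $2e^{-a^2/2}/w$ to this moment.

Let $a\ge1$ and $b=2a^2/(w\sqrt D)$. Then $|K_1|>b$ requires $\mu_1<-a$ or $|V|>a/\sqrt D$. By independence and (2),
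$$\mathbb EK_1^2\le\frac{3q}{wD},\qquad
m\,\mathbb E\big[K_1^2\mathbf 1_{|K_1|>b}\big]\le\frac{11\nu}{wD}e^{-a^2/4}\le Ce^{2\Lambda-a^2/4}. \tag{5}$$
Choose $a^2=C\Lambda$ so that the last quantity is at most $1/64$. The tail term of Lemma 6 is then at most $1/8$.

*The main term.* Since $K_1=0$ unless $z_1$ is active, Lemma 8 shows that the complement of $G$ contributes at most
$$2mbq\delta\le C\Lambda\sqrt D\,e^{2\Lambda-D/50}.$$
For large $C_1$ this is at most $1/8$, because $D>C_1\Lambda\ge C_1\ln2$. Lemma 6 now yields
$$\frac14\le m\,\mathbb E\big[|F_U(x)-F_{U'}(x)|\,|K_1|\,\mathbf 1_{|K_1|\le b}\,\mathbf 1_G\big]. \tag{6}$$

If $\mathcal A$ is hard, (4) bounds the right side by $160mb\beta/q$. Since $qw=c_1D/m$,
$$\beta\ge\frac q{640\,mb}\ge\frac{c\,qw\sqrt D}{m\Lambda}\ge\frac{c\,d^{3/2}}{m^2\Lambda}.$$
In general, apply Cauchy–Schwarz to (6), and use (5) together with (4) for $\kappa=2$. This gives $\beta\ge cwD/m^2\ge cd^2/(\varepsilon m^3)$, which proves the second claim. □

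## 6 Discussion of the stability bounds

We now return to cross-validation. Split $m=nk$ examples into $k\ge2$ folds. Let $\mathtt{gen}_i$ be the average loss on fold $i$ of the hypothesis trained on the other folds, minus the error of that hypothesis. Let $\mathtt{gen}_{\mathtt{cv}}$ be the average of the $\mathtt{gen}_i$. All runs share one seed.

**Lemma 9 ([19]).** *If $\mathcal A$ is symmetric for each seed and is $\beta$-mean-square stable at sample size $m-n$, then*
$$\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\le\tfrac1k\mathbf{var}[\mathtt{gen}_1]+\beta .$$

*Proof.* Let $g_j$ be the held-out loss of example $j$ minus the error of the hypothesis tested on it. Let $\mathbb E_j$ average over $z_j$, so that $\mathbb E_jg_j=0$. In the expansion of $\mathbb E(\frac1m\sum_jg_j)^2$, the diagonal contributes $\mathbf{var}[\mathtt{gen}_1]/k$. Distinct examples in the same fold contribute zero. For examples in different folds,
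$$\mathbb E[g_ig_j]=\mathbb E[(g_i-\mathbb E_jg_i)(g_j-\mathbb E_ig_j)]\le\beta/2,$$
because each factor has second moment at most $\beta/2$. □

### 6.1 Cross-validation in the noise-free setting

**Corollary 1.** *Let $\mathcal H$ have VC dimension $d$, let $m\ge2d$, and let $\mathcal D$ be realizable. For every $k\ge2$ dividing $m$, the soft and hard learners of Theorem 2 satisfy, respectively,*
$$\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]=O\!\left(\frac d{m^2}\right)\qquad\text{and}\qquad
\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]=O\!\left(\frac{d^{3/2}\sqrt{\log(m/d)}}{m^2}\right).$$
*For $k=m$, the same bounds hold for the mean squared difference between the cross-validation estimate and the error of the hypothesis trained on all $m$ examples.*

*Proof.* Each training set has size at least $m/2$. The variance of a loss in $[0,1]$ is at most its mean, so $\mathbf{var}[\mathtt{gen}_1]/k=O(d/m^2)$. Apply Lemma 9 and Theorem 2. For $k=m$, changing the target adds the average over $j$ of $\bar\ell_{\mathcal A(S\setminus j)}-\bar\ell_{\mathcal A(S)}$. By Jensen's inequality, its second moment is at most the corresponding deletion bound in (1). □

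For the hard learner, leave-one-out thus has root mean squared deviation $O(d^{3/4}\log^{1/4}(m/d)/m)$. When $d\gg\log(m/d)$, this is of smaller order than the optimal error rate $d/m$, whatever the class.

### 6.2 Cross-validation in the noisy setting

When the loss has variance bounded away from zero, Lemma 9 gives the reduction factor $(1+o(1))/k$ provided that $\beta=o(1/m)$. A condition of the same order underlies the central limit theorem of [2].

Theorems 3 and 4 determine when a learner of halfspaces with small excess error $\varepsilon$ can be $o(1/m)$-mean-square stable uniformly over distributions. A hard learner never can. A soft learner can exactly when $m/(d/\varepsilon^2)\to\infty$. This limits what can be proved through mean-square stability; it is not a lower bound on the variance of cross-validation itself.

## 7 Conclusions and open problems

Without noise, stability of order $m^{-2}$, up to a logarithm, is available for every VC class at the optimal error rate. For hard learners the worst-case dependence on the dimension is $d^{3/2}$. For halfspaces learned at the optimal rate, our bounds match up to constants.

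We have not removed the factor $\sqrt{\log(m/d)}$ for general classes. A fitting base rule with certificates of size $O(d)$ would do so. Remark 2 and Theorem 6 show that the VC dimension does not determine the optimal stability, and it would be good to identify the parameter that places a class between $d/m^2$ and $d^{3/2}/m^2$. Our hard learners use a random threshold, and we do not know whether the same bounds hold for symmetric learners with no seed. Finally, the optimal stability at intermediate noise levels remains to be determined.
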